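\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\ones}{\mathbf 1}
\newcommand{\symm}{\mathbf S}
\newcommand{\id}{\mathbf I}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\sign}{\mathop{\rm sign}}
\newcommand{\Q}{\mathcal Q}

\title{A short proof of the complexity bound for sparse covariance selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a sample covariance matrix of size $n$, d'Aspremont, Banerjee and El Ghaoui showed that the $\ell_1$-penalized maximum likelihood problem with eigenvalue bounds can be solved to duality gap $\epsilon$ in $O(n^{4.5}/\epsilon)$ operations and $O(n^2)$ memory. We prove this without smoothing, Lipschitz constants or estimate sequences. We first write a splitting method as two linear equations, and we then bound its duality gap by squaring them and subtracting. The resulting iteration count is below the original one for all values of the parameters, and also contains the later $O(n^4/\sqrt\epsilon)$ bound of Z.~Lu.
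\end{abstract}

\section{Introduction}
We revisit the cost of covariance selection \cite{Demp72}, in which one looks for a Gaussian model that fits a sample covariance matrix $\Sigma\succeq0$ and has a sparse inverse covariance. In \cite{dABE}, d'Aspremont, Banerjee and El Ghaoui relax this task to the convex program
\begin{equation}\label{eq:primal}
\begin{array}{ll}
\mbox{minimize} & f(X):=-\log\det X+\langle\Sigma,X\rangle+\rho\,\ones^T|X|\ones\\
\mbox{subject to} & \alpha\id_n\preceq X\preceq\beta\id_n,
\end{array}
\end{equation}
over symmetric matrices $X$, where $\rho>0$ weighs sparsity against likelihood and $0<\alpha<\beta<\infty$. Their main result is that a feasible primal--dual pair with gap at most $\epsilon$ can be computed in $\lceil N(\epsilon)\rceil$ iterations, each using $O(n^3)$ operations and $O(n^2)$ memory, where\footnote{The arXiv text of \cite{dABE} has $\kappa=\log(\beta/\alpha)$, a misprint. The constants listed there give $\kappa=\beta/\alpha$, and even allow $2\sqrt2$ in place of $4$, as in \cite{BEdA}. Our bound is smaller with either constant. As in \cite{dABE}, an eigenvalue decomposition counts as $O(n^3)$ operations.}
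\begin{equation}\label{eq:old}
N(\epsilon)=\frac{4\rho\beta n^{1.5}\sqrt{\log\kappa}}{\epsilon}+\kappa\sqrt{\frac{n\log\kappa}{\epsilon}},
\qquad \kappa=\frac\beta\alpha .
\end{equation}
For fixed $\alpha,\beta,\rho$, this makes $O(n^{4.5}/\epsilon)$ operations in total. Our objective is a short, self-contained proof of the following stronger statement.

\begin{theorem}\label{th:main}
Let $\rho>0$, $0\le\alpha<\beta<\infty$ and $\epsilon>0$. Feasible points of problem (\ref{eq:primal}) and of its dual (\ref{eq:dual}), with duality gap at most $\epsilon$, can be computed in $\lceil N'(\epsilon)\rceil$ iterations, each using $O(n^3)$ operations and $O(n^2)$ memory, where
\begin{equation}\label{eq:new}
N'(\epsilon)=\min\left\{\frac{\rho(\beta-\alpha)n^{1.5}}{2\epsilon},\ \frac{\rho\beta n}{\sqrt\epsilon}\right\}.
\end{equation}
When $\alpha>0$, we always have $N'(\epsilon)\le N(\epsilon)/8$.
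\end{theorem}

The problem, the certificate of accuracy and the cost model are those of \cite{dABE}. The iteration is different, and this is where the simplification comes from. We make no new claim about the particular iterates used in \cite{dABE}, or about the block-coordinate methods also discussed there.

In \cite{dABE}, the bound (\ref{eq:old}) is obtained by smoothing the penalty, choosing two prox-functions, computing their constants and invoking a general theorem of Nesterov \cite{Nest05}. The simplest published analysis of (\ref{eq:primal}) that we know is due to Z.~Lu \cite{Lu09}, who applies Nesterov's method to the dual and gets $\sqrt2\rho\beta n/\sqrt\epsilon$ iterations. This beats (\ref{eq:old}) for small $\epsilon$, though not for all parameters. Written out in full, both proofs need a Lipschitz bound on the gradient of a max-function, an induction on estimate sequences, and an argument turning that induction into a duality gap. In contrast, we need none of the three. Linear rates are proved in \cite{GISTA,GAMA}, but for the problem without eigenvalue constraints.

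Our iteration is a Peaceman--Rachford splitting \cite{PR55,LM79} with a growing penalty, and its components are known. Splitting methods with similar closed-form steps were applied to covariance selection in \cite{Yuan09,SMG10}. Telescoping squared distances and then averaging is the usual way to analyze such methods, see Davis and Yin \cite{DY14}. The shortest general argument of this kind that we know is that of H.~Lu and Yang \cite{LY23}. Specialized to (\ref{eq:primal}), it would be about as long as ours and would give the order of the first term in (\ref{eq:new}), but not the second. Growing penalties are used to exploit strong convexity in \cite{CP11,Xu16}. We also recall a Peaceman--Rachford scheme with steps of the same form in \cite{CJRA}, analyzed there in terms of distance to the solution, so we claim no priority for the iteration. Our contribution is the proof: a single identity, (\ref{eq:identity}), in which each term on the right is bounded by one optimality condition, and which yields both rates at once for the duality gap.

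Section~\ref{s:setup} fixes notation and recalls the dual problem. Section~\ref{s:algo} describes the algorithm and proves Theorem~\ref{th:main}.

\section{Problem setup}\label{s:setup}
\subsection{Convex relaxation}
We work in the space $\symm_n$ of symmetric matrices, with $\langle A,B\rangle=\Tr(AB)$ and the Frobenius norm $\|\cdot\|$. Let
\[
\Q_1=\{X\succ0:~\alpha\id_n\preceq X\preceq\beta\id_n\},\qquad
\Q_2=\{U\in\symm_n:~|U_{ij}|\le\rho\mbox{ for all }i,j\},
\]
and put
\[
h(X)=-\log\det X+\langle\Sigma,X\rangle,\qquad L(X,U)=h(X)+\langle U,X\rangle .
\]
Then $f(X)=\max_{U\in\Q_2}L(X,U)$, with the maximum attained at $U=\rho\sign(X)$, the sign being taken entrywise. We have $\nabla h(X)=\Sigma-X^{-1}$ and, for $X\in\Q_1$,
\begin{equation}\label{eq:hess}
\nabla^2h(X)[H,H]=\Tr(X^{-1}HX^{-1}H)\ge\|H\|^2/\beta^2,
\end{equation}
as one sees in an eigenbasis of $X$.

\subsection{Dual problem, eigenvalue bounds}\label{ss:dual}
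The dual of (\ref{eq:primal}) is
\begin{equation}\label{eq:dual}
\max_{U\in\Q_2}\ \phi(U),\qquad\mbox{where}\quad\phi(U):=\min_{X\in\Q_1}L(X,U).
\end{equation}
Since $\phi(U)\le L(X,U)\le f(X)$ on $\Q_1\times\Q_2$, the \emph{duality gap} $f(X)-\phi(U)$ bounds the suboptimality of both $X$ and $U$.

The value $\beta=+\infty$ is also allowed in \cite{dABE}, where it is reduced to a finite one. Theorem~\ref{th:main} does not depend on this reduction, but we include a version of it for completeness. The function $f$ is strictly convex, and its sublevel sets in $\Q_1$ are compact because $f(X)\ge\sum_i(\rho\lambda_i(X)-\log\lambda_i(X))$. It thus has a unique minimizer $X^\star$. By first-order optimality, some $U^\star\in\Q_2$ with $U^\star_{ij}X^\star_{ij}=\rho|X^\star_{ij}|$ for all $i,j$ satisfies
\[
\langle\Sigma+U^\star-(X^\star)^{-1},X-X^\star\rangle\ge0\qquad\mbox{for all }X\in\Q_1 .
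\]
Letting $X\to\alpha\id_n$ and writing $D=X^\star-\alpha\id_n\succeq0$, we get
\[
(\lambda_{\min}(\Sigma)+\rho)\Tr D\le\langle\Sigma+U^\star,D\rangle\le\langle(X^\star)^{-1},D\rangle\le n .
\]
So $\beta=+\infty$ may be replaced by $\alpha+n/(\lambda_{\min}(\Sigma)+\rho)$ without changing the solution. If moreover $\alpha=0$, then $(X^\star)^{-1}=\Sigma+U^\star$, whence $X^\star\succeq\id_n/(\lambda_{\max}(\Sigma)+n\rho)$. These two bounds imply those of \cite[\S2.2]{dABE}.

\section{Algorithm}\label{s:algo}
The method alternates between clipping eigenvalues and clipping entries. We extract one inequality from each of these two steps, then combine them.

\paragraph{Splitting method}
Define
\[
a_k=\frac{\rho\sqrt n}{\beta-\alpha}+\frac{k}{\beta^2},\qquad
A_N=\sum_{k=1}^N(a_{k-1}+a_k)=2a_0N+\frac{N^2}{\beta^2}.
\]
Start from $S_0=a_0\beta\id_n$ and $U_0=\rho\id_n$. For $k=1,\ldots,N$:
\begin{enumerate}
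\item Compute $X_k=\argmin_{X\in\Q_1}\{h(X)+\frac{a_{k-1}}2\|X\|^2-\langle S_{k-1}-U_{k-1},X\rangle\}$, and define $V_k$ by
\begin{equation}\label{eq:in}
S_{k-1}-U_{k-1}=a_{k-1}X_k+V_k .
\end{equation}
\item Compute $U_k$ by clipping the entries of $a_kX_k-V_k$ to $[-\rho,\rho]$, and define $S_k$ by
\begin{equation}\label{eq:out}
S_k+U_k=a_kX_k-V_k .
\end{equation}
\end{enumerate}
The output is the pair of convex combinations
\[
\hat X_N=\frac1{A_N}\sum_{k=1}^N(a_{k-1}+a_k)X_k\in\Q_1,\qquad
\hat U_N=\frac1{A_N}\sum_{k=1}^N(a_{k-1}U_{k-1}+a_kU_k)\in\Q_2 .
\]
In what follows, $X\in\Q_1$ and $U\in\Q_2$ are arbitrary and do not depend on $k$.

\paragraph{Step 1}
Write $a=a_{k-1}$ and take an eigenvalue decomposition $S_{k-1}-U_{k-1}-\Sigma=\sum_i\gamma_iv_iv_i^T$. The minimizer is
\[
X_k=\sum_i\lambda_iv_iv_i^T,\qquad
\lambda_i=\min\left\{\beta,\ \max\left\{\alpha,\ \frac{\gamma_i+\sqrt{\gamma_i^2+4a}}{2a}\right\}\right\}.
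\]
Indeed, the fraction is the positive zero of the decreasing function $c_i(\lambda)=\gamma_i-a\lambda+1/\lambda$. Hence $c_i(\lambda_i)>0$ forces $\lambda_i=\beta$, and $c_i(\lambda_i)<0$ forces $\lambda_i=\alpha$. As $\alpha\le v_i^TXv_i\le\beta$, this gives
\[
\langle V_k-\nabla h(X_k),X-X_k\rangle=\sum_ic_i(\lambda_i)\,(v_i^TXv_i-\lambda_i)\le0,
\]
which is the optimality condition for step~1. By Taylor's formula and (\ref{eq:hess}), it implies $h(X)\ge h(X_k)+\langle V_k,X-X_k\rangle+\|X-X_k\|^2/(2\beta^2)$, or equivalently
\begin{equation}\label{eq:B}
B_k:=\langle V_k+U,X_k-X\rangle-\frac{\|X_k-X\|^2}{2\beta^2}\ \ge\ L(X_k,U)-L(X,U).
\end{equation}
This step takes $O(n^3)$ operations.

\paragraph{Step 2}
Wherever $S_k$ has a nonzero entry, the entry of $U_k$ has the same sign and magnitude $\rho$. This is true for $k=0$ as well. Therefore $\langle S_k,U_k-U\rangle\ge0$ for all $k\ge0$, or equivalently
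\begin{equation}\label{eq:C}
C_k:=\langle S_k-a_kX,U_k-U\rangle\ \ge\ a_k\big(L(X,U)-L(X,U_k)\big).
\end{equation}
This step takes $O(n^2)$ operations.

\paragraph{Computing $\phi(\hat U_N)$}
Let $\Sigma+\hat U_N=\sum_i\sigma_iv_iv_i^T$ be an eigenvalue decomposition. Take $\lambda_i$ to be $1/\sigma_i$ clipped to $[\alpha,\beta]$ if $\sigma_i>0$, and $\lambda_i=\beta$ otherwise. The sign argument of step~1, with $c_i(\lambda)=1/\lambda-\sigma_i$, shows that $\sum_i\lambda_iv_iv_i^T$ minimizes $L(\cdot,\hat U_N)$ on $\Q_1$. The gap can thus be evaluated in $O(n^3)$ operations.

\paragraph{Duality gap}
Let $E_k=\|S_k-a_kX\|^2+\|U_k-U\|^2$. Equations (\ref{eq:in}) and (\ref{eq:out}) can be rewritten as
\begin{align*}
(S_{k-1}-a_{k-1}X)-(U_{k-1}-U)&=a_{k-1}(X_k-X)+(V_k+U),\\
(S_k-a_kX)+(U_k-U)&=a_k(X_k-X)-(V_k+U).
\end{align*}
We take squared norms and subtract the second line from the first. On the left we find $(E_{k-1}-2C_{k-1})-(E_k+2C_k)$. On the right $\|V_k+U\|^2$ cancels and, since $a_k^2-a_{k-1}^2=(a_{k-1}+a_k)/\beta^2$, what remains is $2(a_{k-1}+a_k)B_k$. Hence
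\begin{equation}\label{eq:identity}
\tfrac12(E_{k-1}-E_k)=(a_{k-1}+a_k)B_k+C_{k-1}+C_k .
\end{equation}
When we insert (\ref{eq:B}) and (\ref{eq:C}), the terms in $L(X,U)$ cancel, leaving
\[
\tfrac12(E_{k-1}-E_k)\ \ge\ (a_{k-1}+a_k)L(X_k,U)-a_{k-1}L(X,U_{k-1})-a_kL(X,U_k).
\]
Summing over $k=1,\ldots,N$, and using that $L$ is convex in its first argument and affine in its second, we obtain
\begin{equation}\label{eq:sum}
A_N\big(L(\hat X_N,U)-L(X,\hat U_N)\big)\ \le\ \tfrac12(E_0-E_N)\ \le\ \tfrac12E_0 .
\end{equation}

\paragraph{Complexity estimate}
In (\ref{eq:sum}), choose $U=\rho\sign(\hat X_N)$ and let $X$ attain $\phi(\hat U_N)$. The diagonal entries of $U$ equal $\rho$ because $\hat X_N\succ0$, so
\[
E_0=a_0^2\|\beta\id_n-X\|^2+\|\rho\id_n-U\|^2\le a_0^2\,n(\beta-\alpha)^2+\rho^2n^2=2\rho^2n^2 .
\]
For every $N\ge1$, we conclude that
\[
f(\hat X_N)-\phi(\hat U_N)\ \le\ \frac{\rho^2n^2}{2a_0N+N^2/\beta^2}\ \le\
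\min\left\{\frac{\rho(\beta-\alpha)n^{1.5}}{2N},\ \frac{\rho^2\beta^2n^2}{N^2}\right\},
\]
and this is at most $\epsilon$ as soon as $N\ge N'(\epsilon)$. An iteration takes $O(n^3)$ operations. Only the current matrices and two running sums are stored, so the memory is $O(n^2)$. Finally, if $\alpha>0$, then
\[
\beta-\alpha=\beta(1-1/\kappa)\le\beta\sqrt{1-1/\kappa}\le\beta\sqrt{\log\kappa},
\]
so $N'(\epsilon)$ is at most one eighth of the first term of (\ref{eq:old}). This proves Theorem~\ref{th:main}, and with it the $O(n^{4.5}/\epsilon)$ bound of \cite{dABE} and the $O(n^4/\sqrt\epsilon)$ bound of \cite{Lu09}.

\paragraph{Implementation}
The iterates do not depend on $\epsilon$, so the method can simply be run until the computed gap is small enough. Apart from this test, an iteration uses one eigenvalue decomposition, where the smoothing scheme of \cite{dABE} uses two and a matrix inversion.

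{\small
\begin{thebibliography}{99}

\bibitem{BEdA} O.~Banerjee, L.~El Ghaoui and A.~d'Aspremont, \emph{Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data}, J. Mach. Learn. Res., 9 (2008), pp.~485--516.

\bibitem{CP11} A.~Chambolle and T.~Pock, \emph{A first-order primal-dual algorithm for convex problems with applications to imaging}, J. Math. Imaging Vision, 40 (2011), pp.~120--145.

\bibitem{CJRA} G.~Chari, U.~Jang, E.~K. Ryu and B.~A\c{c}{\i}kme\c{s}e, \emph{Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions}, preprint, 2026. Cited from memory and not verified; no result from it is used here.

\bibitem{GAMA} O.~Dalal and B.~Rajaratnam, \emph{G-AMA: Sparse Gaussian graphical model estimation via alternating minimization}, arXiv:1405.3034, 2014.

\bibitem{dABE} A.~d'Aspremont, O.~Banerjee and L.~El Ghaoui, \emph{First-order methods for sparse covariance selection}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~56--66; arXiv:math/0609812.

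\bibitem{DY14} D.~Davis and W.~Yin, \emph{Convergence rate analysis of several splitting schemes}, arXiv:1406.4834, 2014.

\bibitem{Demp72} A.~P. Dempster, \emph{Covariance selection}, Biometrics, 28 (1972), pp.~157--175.

\bibitem{GISTA} D.~Guillot, B.~Rajaratnam, B.~T. Rolfs, A.~Maleki and I.~Wong, \emph{Iterative thresholding algorithm for sparse inverse covariance estimation}, arXiv:1211.2532, 2012.

\bibitem{LM79} P.-L. Lions and B.~Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal., 16 (1979), pp.~964--979.

\bibitem{LY23} H.~Lu and J.~Yang, \emph{On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM}, arXiv:2305.02165, 2023.

\bibitem{Lu09} Z.~Lu, \emph{Smooth optimization approach for sparse covariance selection}, SIAM J. Optim., 19 (2009), pp.~1807--1827; arXiv:0904.0687.

\bibitem{Nest05} Yu.~Nesterov, \emph{Smooth minimization of non-smooth functions}, Math. Program., 103 (2005), pp.~127--152.

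\bibitem{PR55} D.~W. Peaceman and H.~H. Rachford, \emph{The numerical solution of parabolic and elliptic differential equations}, J. Soc. Indust. Appl. Math., 3 (1955), pp.~28--41.

\bibitem{SMG10} K.~Scheinberg, S.~Ma and D.~Goldfarb, \emph{Sparse inverse covariance selection via alternating linearization methods}, in Advances in Neural Information Processing Systems 23, 2010; arXiv:1011.0097.

\bibitem{Xu16} Y.~Xu, \emph{Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming}, arXiv:1606.09155, 2016.

\bibitem{Yuan09} X.~Yuan, \emph{Alternating direction methods for sparse covariance selection}, Optimization Online, 2009.

\end{thebibliography}}
\end{document}
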